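# THE ENTROPY INTEGRAL AS A MINIMAX LOWER BOUND FOR COUNTING PROCESSES

Claude

*Autonomous unpublished manuscript*

Van de Geer (1995) bounded the Hellinger error of the maximum likelihood estimator of an intensity by an entropy integral, on condition that the bracket assigned to an intensity does not depend on the sample path. For countable models on a finite time interval, we show that either the integral or this condition can be removed, but not both. With the condition, some estimator attains the Le Cam–Birgé rate. Without it, the bound for maximum likelihood survives, and in the worst case no estimator does better: for every scale-invariant local entropy bound of at least logarithmic growth, the largest minimax error has the order of the truncated entropy integral. In particular, bounded local metric dimension does not ensure consistency. If the integrated intensities are at most $n$ on all paths, the integral is truncated at a different point. We determine that rate up to a factor $\log n$, for entropy bounds exceeding a multiple of $\log n$.

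*Key words and phrases.* Bracketing, counting process, Hellinger process, local entropy, minimax lower bound, sequential covering.

## 1. Introduction

For independent observations, there are two entropy conditions for rates of convergence. The maximum likelihood estimator is controlled by an integral of the entropy over many scales, and it can be suboptimal when this integral diverges [Birgé and Massart (1993)]. Estimators built from tests only need the number of balls of radius $r/100$, say, that cover a ball of radius $r$ [Le Cam (1973), Birgé (1983)]. The testing theory extends to Poisson processes [Birgé (2007)], and to dependent data when suitable tests exist for a nonrandom metric [Ghosal and van der Vaart (2007)]. It is therefore natural to regard the integral as a price for using maximum likelihood.

For general counting processes, the Hellinger distance is random. Van de Geer (1995), henceforth vdG, showed in her Theorem 4.3 that the entropy integral still gives a rate. Her brackets are predictable, and condition (i) of her Definition 3.1 requires that the index of the bracket containing a given function be nonrandom. The sequential covers of Rakhlin, Sridharan and Tewari (2015) allow this index to depend on the path.

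We show that condition (i) decides whether the integral can be avoided. Suppose, for instance, that on each path every ball of radius $r$ has $\delta$-entropy at most of order $(r/\delta)^p$, with $p>2$. The worst minimax rates for the squared Hellinger distance, divided by $n$, are then as follows.

| Bracket index | Integrated intensity at most $n$ | Rate |
|---|---|---|
| nonrandom | not needed | $n^{-1}$ |
| path-dependent | with high probability | $n^{-2/p}$ |
| path-dependent | on all paths | $n^{-4/(p+2)}$, up to logarithms |

In the last row, a multiple of $\log n$ is added to the entropy bound. The middle row is the rate given by vdG's integral, which thus becomes a lower bound for all estimators.

The closest lower bounds known to us are of two kinds. Lattimore (2023) showed that adaptive designs make continuous time linear and kernel regression harder. Jia, Polyanskiy and Rakhlin (2025) gave lower bounds in terms of sequential entropy for the regret against arbitrary sequences. Such bounds do not transfer to estimation in a correctly specified model, even for independent data [Rakhlin, Sridharan and Tsybakov (2017)].

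Section 2 gives the definitions and two lemmas. In Section 3, we remove first the integral and then condition (i). Section 4 has the main results, and Section 5 works out examples. Section 6 lists what remains open. The lower bounds are proved in the Appendix.

## 2. Entropy and likelihood ratios

Let $N$ be a unit rate Poisson process on $[0,T]$, $T<\infty$, under a probability $Q$ and with respect to a filtration $\{\mathscr F_t\}$. An *intensity* is a predictable process $a\ge0$ with $\int_0^Ta\,dt<\infty$ on every path. Put
$$
p_a=\exp\Big(T-\int_0^Ta\,dt\Big)\prod_{t:\,\Delta N_t=1}a_t,\qquad h^2(a,a')=\frac12\int_0^T(\sqrt a-\sqrt{a'})^2\,dt .
$$
Always $E_Qp_a\le1$. A *model* $\mathscr A$ is a countable set of intensities with $E_Qp_a=1$. Under $P_a=p_a\cdot Q$, the process $N$ has intensity $a$. An estimator is any nonnegative function on $[0,T]$ depending measurably on $\mathscr F_T$. The *minimax radius* is
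$$
R(\mathscr A)=\inf\Big\{b:\ \sup_{a\in\mathscr A}P_a\big(h(\hat a,a)\ge b\big)\le\tfrac14\ \text{ for some }\hat a\Big\}.
$$
The letters $c,C$ denote positive universal constants.

A *bracket* is a pair of intensities $l\le u$. Its *width* is the random variable $h(l,u)$. It *contains $a$ at $\omega$* if $l_t(\omega)\le a_t(\omega)\le u_t(\omega)$ for all $t$.

**DEFINITION 2.1.** Let $H(\delta,r)$ be the logarithm of the least $m$ such that every $a_0\in\mathscr A$ admits $m$ brackets with the following property: whenever $a\in\mathscr A$ and $h(a,a_0)\le r$ at $\omega$, one of them contains $a$ at $\omega$ and has width at most $\delta$ at $\omega$.

Define $H^\circ(\delta,r)$ likewise, but require that this bracket be selected by a nonrandom map $a\mapsto j(a)$ and contain $a$ at every $\omega$.

Thus $H\le H^\circ$, and $H^\circ$ is vdG's entropy for the metric $h$, with no exceptional paths and maximized over the centre. For nonrandom intensities, both are the usual local entropy with bracketing.

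**LEMMA 2.1.** *For $a\in\mathscr A$ and any intensity $u$,*
$$
E_a\Big[\sqrt{p_u/p_a}\;e^{h^2(a,u)}\Big]\le1,\qquad E_a\Big[1\{a\le u\text{ on }[0,T]\}\,(p_a/p_u)\,e^{-8h^2(a,u)}\Big]\le1 .
$$

PROOF. The first inequality follows from $\sqrt{p_ap_u}\,e^{h^2(a,u)}=p_{\sqrt{au}}$. For the second, replace $u$ by $u\vee a$. Then $p_a^2/p_u=p_{a^2/u}\exp\int(u-a)^2/u\,dt$, with $0/0=0$, and $(u-a)^2/u\le4(\sqrt u-\sqrt a)^2$. □

For a finitely supported prior $\Pi$, write $\bar p=\int p_a\,\Pi(da)$. Draw $a$ from $\Pi$, then $\omega$ from $P_a$, and then $a'$ from the posterior. Denote the joint law by $\mathbb P$. Given $\omega$, the variables $a$ and $a'$ are i.i.d. If $q\ge0$ is a function of $\omega$ with $E_Qq\le1$, then
$$
\mathbb P(q>e^s\bar p)\le e^{-s}. \tag{2.1}
$$

We use the minimax theorem in the following form.

**LEMMA 2.2.** *Let $b>0$. If $\mathbb Eh^2(a,a')\le b^2$ for every finitely supported prior, then some estimator has $\sup_aE_ah^2(\hat a,a)\le b^2$. In particular, $R(\mathscr A)\le2b$.*

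PROOF. Estimating $\sqrt a$ by its posterior mean gives Bayes risk at most $b^2/2$. The loss is convex in $\sqrt{\hat a}$. Enumerate $\mathscr A$. By the separating hyperplane theorem, there is an estimator $\hat a_m$ with risk at most $b^2$ at each of $a_1,\dots,a_m$.

If $\mathscr A$ is infinite, the vectors $\big((\sqrt{\hat a_m}-\sqrt{a_i})1\{i\le m\}\big)_i$ are bounded in $\bigoplus_iL_2(2^{-i}P_{a_i}\otimes dt)$. By Mazur's lemma, there are convex combinations $s_k$ of $\{\sqrt{\hat a_m}:m\ge k\}$ that converge $P_{a_i}\otimes dt$-a.e. for every $i$. Take $\sqrt{\hat a}=\liminf s_k$ and apply Fatou's lemma. □

## 3. Two improvements of the upper bound

With a nonrandom index, a single ratio of scales is enough. The random metric provides no fixed net on which to run tests, so we compare two posterior draws instead.

**THEOREM 3.1.** *Let $b\ge1$. If $H^\circ(r/100,r)\le r^2/100$ for all $r\ge b$, then $R(\mathscr A)\le Cb$.*

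PROOF. Fix $\Pi$ and $r\ge b$. Put $\eta=1/100$ and $s=\eta r^2$. The brackets at a centre $v$ partition $\mathscr A$ into at most $e^s$ nonrandom cells, with upper ends $u_j(v)$. Let
$$
q=e^{-s}\int\sum_jp_{u_j(v)}\,\Pi(dv),\qquad \beta(a)=\Pi\{v:h(v,a)\le\eta r\}.
$$
Given $a$, let $u_v$ be the upper end of the bracket assigned to $a$ at the centre $v$. Put $W_v=(p_a/p_{u_v})e^{-8h^2(a,u_v)}$.

Let $D$ be a cell of positive prior mass in the partition at the centre $a$. The $\Pi$-average of $p_v$ over $D$ equals $p_{v_D}$, where $v_D(t)$ is the average of $v_t$ over $D$, weighted by prior mass times likelihood just before $t$. (Use the prior weights once all these likelihoods vanish.) Indeed, both likelihood processes solve $dp_t=p_{t-}(v_D(t)-1)(dN_t-dt)$. Note that $v_D$ lies in the bracket of $D$.

By (2.1) and Lemma 2.1, with probability at least $1-3e^{-s}$ we have, for all such $D$,
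$$
q\le e^s\bar p,\qquad \frac1{\Pi(D)}\int_DW_v\,\Pi(dv)\le e^{2s},\qquad p_{v_D}\le p_a\,e^{4s-2h^2(a,v_D)}. \tag{3.1}
$$

Assume (3.1). Some cell $D$ meeting $\{v:h(v,a)\le\eta r\}$ has $\Pi(D)\ge e^{-s}\beta(a)$. Its members satisfy $h(v,a)\le2\eta r\le r$, and hence $h(a,u_v)\le\eta r$. Jensen's inequality for $1/W_v$ gives $q\ge e^{-s}\Pi(D)\,p_a\,e^{-8\eta^2r^2-2s}$. Therefore
$$
\beta(a)\,p_a\le e^{6s}\bar p. \tag{3.2}
$$

Now let $D$ be any cell containing an $a'$ with $r/2<h(a,a')\le r$ and $\beta(a')\le\beta(a)$. Its bracket has width at most $\eta r$. So $\Pi(D)\le\beta(a')\le\beta(a)$ and $h(a,v_D)\ge r/3$. By (3.1) and (3.2), its posterior mass $\Pi(D)p_{v_D}/\bar p$ is at most $e^{10s-2r^2/9}$. All such cells together have posterior mass at most $e^{-s}$.

By the symmetry of $a$ and $a'$, it follows that
$$
\mathbb P\big(r/2<h(a,a')\le r\big)\le8e^{-r^2/100}.
$$
Sum over $r=2b,4b,\dots$ and use Lemma 2.2. □

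Alternatively, one can keep the integral and drop condition (i).

**THEOREM 3.2.** *There is a universal $c_1\in(0,1)$ with the following property. Let $n>0$ and $b\ge1$, and suppose that*
$$
\int_{c_1(r\wedge r^2/\sqrt n)}^r\sqrt{1+H(x,r)}\,dx\le c_1r^2\qquad\text{for all }r\ge b. \tag{3.3}
$$
*Then for each $a_0\in\mathscr A$,*
$$
P_{a_0}\big(p_a\ge p_{a_0}\text{ and }h(a,a_0)>b\text{ for some }a\in\mathscr A\big)\le Ce^{-cb^2}+P_{a_0}\Big(\int_0^Ta_0\,dt>n\Big).
$$

PROOF. Put $A_t=\int_0^ta_0\,ds$ and $d^2(g,g')=\frac12\int(e^g-e^{g'})^2dA$. We use Theorem 3.1 of vdG, with $\varepsilon=1/64$. It concerns a class $\mathscr G$ of predictable processes that, together with their brackets, are bounded below by $-\frac12\log2$. Let $\bar H\ge1$ be a continuous bound for its $d$-entropy with bracketing, with nonrandom index. Let $\delta=\varepsilon r^2/(C_2\sqrt n)\wedge r/8$. The theorem states that if $r\vee\int_\delta^r\bar H^{1/2}dx\le\varepsilon r^2/C_1$, then
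$$
P_{a_0}\Big(A_T\le n,\ \Big|\int g\,d(N-A)\Big|\ge\varepsilon r^2\text{ and }d(g,0)\le r\text{ for some }g\in\mathscr G\Big)\le Ce^{-cr^2}. \tag{3.4}
$$
Here $C_1,C_2$ are universal.

Let $g_a=\frac12\log\big((a+a_0)/(2a_0)\big)$ where $a_0>0$, and $g_a=0$ elsewhere. This map is increasing, and $d(g_a,g_{a'})\le h(a,a')$. By the proof of Lemma 4.1 and by Lemma 4.2 of vdG, $p_a\ge p_{a_0}>0$ implies
$$
\int g_a\,d(N-A)\ge h^2(a,a_0)/16. \tag{3.5}
$$

Fix $r\ge b$. Put $\delta_i=2^{-i}r$ and $H_i=H(\delta_i,r)$, and let $k$ be the first index with $\delta_k<\delta$. For $i\le k$, take brackets $[l_{ij},u_{ij}]$ at $a_0$ as in Definition 2.1. Reset $u_{ij}$ to $l_{ij}$ once the width accumulated up to time $t$ exceeds $\delta_i$. The width is then at most $\delta_i$ on all paths, and nothing changes on paths where this already held.

Define $\Phi_{ij}(a)=(a\vee l_{ij})\wedge u_{ij}$. These maps are increasing, and they do not increase $|\sqrt a-\sqrt{a'}|$. Consider the class of all intensities
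$$
\tilde a=\Phi_{0j_0}\circ\cdots\circ\Phi_{kj_k}(a),\qquad a\in\mathscr A,
$$
with arbitrary nonrandom $j_0,\dots,j_k$. Such an $\tilde a$ always lies between the images of $l_{ij_i}$ and $u_{ij_i}$ under $\Phi_{0j_0}\circ\cdots\circ\Phi_{i-1,j_{i-1}}$. So $\mathscr G=\{g_{\tilde a}\}$ has $\delta_i$-entropy at most $H_0+\dots+H_i$, with nonrandom index. We can therefore choose $\bar H$ with
$$
r\vee\int_\delta^r\bar H^{1/2}dx\le C\sum_{i\le k}\delta_i\sqrt{1+H_i}\le C\int_{\delta/4}^r\sqrt{1+H(x,r)}\,dx .
$$
For small $c_1$, (3.3) shows that (3.4) applies.

If $h(a,a_0)\le r$ at $\omega$, then $a$ coincides at $\omega$ with some $\tilde a$. The integrals in (3.4) are defined pathwise. Hence (3.4) and (3.5) deal with the shell $r/2<h(a,a_0)\le r$. Sum over $r=2b,4b,\dots$. □

## 4. Minimax rates under a path-dependent index

A *profile* is a nonincreasing function $\psi:(0,1]\to(0,\infty)$ with $\psi(x)\ge4\log(e/x)$. We consider models for which
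$$
H(xr,r)\le\psi(x)\qquad\text{for all }r>0,\ 0<x\le1. \tag{4.1}
$$
Let $R_n(\psi)$ be the supremum of $R(\mathscr A)$ over all such models, with any $T$, that satisfy $P_a(\int_0^Ta\,dt>n)\le1/10$ for each $a$. Define
$$
J(y)=\int_0^1\sqrt{\psi(x)\wedge y}\;dx .
$$
Note that $J(ty)\le\sqrt t\,J(y)$ for $t\ge1$, and that $J(y+z)\le J(y)+\sqrt z$.

If (4.1) held for $H^\circ$, Theorem 3.1 would give $R(\mathscr A)\le C\sqrt{\psi(1/100)}$, whatever $n$ is. For $H$, the whole integral is needed.

**THEOREM 4.1.** *For every profile $\psi$ and every $n\ge1$,*
$$
cJ(n)\le R_n(\psi)\le CJ(n).
$$
*The lower bound is attained by a finite model with the natural filtration of $N$.*

PROOF OF THE UPPER BOUND. If $\psi(c_1)>n$, then $J(n)\ge c_1\sqrt n$ and the estimator $\hat a=0$ suffices.

Otherwise, let $r\ge b=CJ(n)$ with $C$ large, and put $x_0=c_1(1\wedge r/\sqrt n)$. Then $\psi(x_0)\le n$, since the contrary would force $x_0<c_1$ and $J(n)\ge x_0\sqrt n=c_1r$. The integral in (3.3) is thus at most $2rJ(n)$, and Theorem 3.2 applies to any maximum likelihood estimator.

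If no maximizer exists, take the first $a$ such that $h(a,a')\le b$ whenever $p_{a'}\ge p_a$. Outside the event in Theorem 3.2, $a_0$ has this property, and any two intensities with the property are within $b$ of each other. □

The lower bound is proved in the Appendix. The idea is to give the true intensity a *twin* with almost the same posterior probability. The twin's deviation from the unit rate is the negative of the true deviation, plus a small correction that depends on the next outcome. At coarse scales the twin is predictable from the truth, so it costs little entropy. The corrections are visible only at fine scales, but they are enough to make the twin fit the data.

In that example, an intensity is very large on paths that have exponentially small probability under it. It is natural to ask what happens when this is forbidden. Let $R_n^*(\psi)$ be the supremum of $R(\mathscr A)$ over the models satisfying (4.1) with $\int_0^Ta\,dt\le n$ for all $a$ and all $\omega$. Put
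$$
I=I(n)=\sup_{0<x\le1}\ \psi(x)\wedge nx^2 .
$$
The integral is still needed, but it is now truncated at $I$ instead of $n$.

**THEOREM 4.2.** *For every profile $\psi$ and every $n\ge2$,*
$$
R_n^*(\psi)\le CJ(I).
$$
*If $\psi(1)\ge C_0\log n$, where $C_0$ is universal, then also*
$$
R_n^*(\psi)\ge cJ(I/\log^2n).
$$
*The lower bound is attained by a finite model, with the natural filtration, whose intensities take values in $[\frac12,\frac32]$.*

PROOF OF THE UPPER BOUND. We first bound the information in the data by global entropy, in the manner of Yang and Barron (1999). We then replace the prior by a random sample from it, as in soft covering [Wyner (1975)].

If $I>n/4$, then $J(I)\ge\sqrt n/4$ and $\hat a=0$ suffices. Otherwise $\psi(2\sqrt{I/n})\le I$. The model has diameter at most $\sqrt n$. So there are at most $e^I$ brackets $[l_j,u_j]$ that cover it on every path with squared width at most $4I$.

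Fix a prior and put $q=e^{-I}\sum_jp_{u_j}$. By Lemma 2.1, outside an event of $P_a$-probability $e^{-s}$, the bracket covering $a$ satisfies $p_a\le e^{33I+s}p_{u_j}$. Together with (2.1), this gives
$$
\mathbb P(p_a>e^\lambda\bar p)\le2e^{-s},\qquad\lambda=34I+2s.
$$
Let $F=\{v\in\mathscr A:\ p_a\le p_v\le e^\lambda\bar p,\ h(v,a)>b\}$. By symmetry,
$$
\mathbb P(h(a,a')>b)\le2\,\mathbb P(a'\in F)+4e^{-s}.
$$
The posterior mass of $F$ is at most $1\wedge e^\lambda\Pi(F)$.

Draw $\lceil e^\lambda\rceil$ intensities from $\Pi$, independently of each other and of $(a,\omega)$. Given $(a,\omega)$, the sample meets $F$ with probability at least $\frac12(1\wedge e^\lambda\Pi(F))$. Hence $\mathbb P(a'\in F)$ is at most twice the probability that the sample meets $F$.

Now condition on $a$ and the sample. They form a finite model with $H(xr,r)\le\psi(x)\wedge(\lambda+1)$. Take $b\ge24J(I)/c_1$ and $s=c_1^2b^2/32$. Then
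$$
2J(\lambda+1)\le12J(I)+2\sqrt{2s}\le c_1b,
$$
so this finite model satisfies (3.3). By Theorem 3.2, the sample meets $F$ with probability at most $Ce^{-cb^2}$.

Thus $\mathbb P(h(a,a')>b)\le Ce^{-cb^2}$ for all $b\ge24J(I)/c_1$, and Lemma 2.2 finishes the proof. □

## 5. Examples

In Cases (i)–(iii), we take $\psi(x)=4\log(e/x)+x^{-p}$, and constants may depend on $p$. Statements on $R_n^*$ refer to the profile $\psi+C_0\log n$. In all four cases, a nonrandom index would give minimax radius $O(1)$ for $\psi$, and $O(\sqrt{\log n})$ for the enlarged profile.

CASE (i). If $0<p<2$, then $R_n\asymp1$. More generally, for a fixed profile, $R_n(\psi)$ is bounded in $n$ if and only if $\int_0^1\sqrt\psi\,dx<\infty$.

CASE (ii). If $p=2$, then $R_n\asymp R_n^*\asymp\log n$. So even the logarithm that chaining produces at the critical exponent cannot be avoided.

CASE (iii). If $p>2$, then $R_n^2/n\asymp n^{-2/p}$. Moreover, $I\asymp n^{p/(p+2)}$, and
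$$
\frac{c\,n^{-4/(p+2)}}{\log^2n}\le\frac{(R_n^*)^2}{n}\le C\,n^{-4/(p+2)} .
$$

CASE (iv). Fix $0<\eta<1/100$ and take $\psi(x)=4\log(e/x)+n1\{x\le\eta\}$. Then $J(n)\ge\eta\sqrt n$. We obtain finite models with $H(r/100,r)\le23$ for every $r$ and $n$, in which no estimator is uniformly consistent for $h/\sqrt n$. With intensities in $[\frac12,\frac32]$ and the enlarged profile, the minimax radius for $h/\sqrt n$ can still be as large as $c\eta^2/\log n$.

## 6. Concluding remarks

The lower bounds describe the worst model with a given entropy bound. The models are built for this purpose, and a particular model with the same entropy may be much easier. The estimators in Theorems 3.1 and 4.2 come from the minimax theorem and are not explicit.

The two bounds in Theorem 4.2 can differ by a factor of order at most $\log n$. We do not know the exact logarithmic factor for $p>2$, nor the rate when the assumption $\psi(1)\ge C_0\log n$ is dropped. Theorem 4.1 has neither restriction.

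## APPENDIX

Throughout, the filtration is the natural one. On any time set where two intensities take values in $[\frac12,\frac32]$, their contribution to $h^2$ lies between
$$
\tfrac1{12}\int(a-a')^2dt\quad\text{and}\quad\tfrac14\int(a-a')^2dt. \tag{A.1}
$$

**The weights.** Given an integer $L\ge1$, put
$$
m(x)=\lfloor\psi(x)/4\rfloor\wedge L,\qquad V=\int_0^1\sqrt{m(x)}\,dx,\qquad b=2^{-20}V .
$$
Then $J(L)/3\le V\le\sqrt L$. We shall construct models with minimax radius at least $b$.

Whenever the asserted lower bound is at most a universal constant, the two constant intensities $\frac12$ and $1$ on $[0,1]$ suffice. Their laws have common mass above $2/3$ and their distance exceeds $1/5$, so $R\ge1/10$. We may therefore assume in both proofs that the chosen $L$ is positive and that $b\ge1$. In particular, $L\ge2^{40}$.

**LEMMA A.1.** *There are weights $w_1,\dots,w_M\in[1/L,2^{-17}]$, with $M\le L$, such that*
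$$
\sum_iw_i\ge2^{19}b^2,\qquad\sum_{i>m(x)}w_i^2\le b^2x^2\quad\text{for }0<x\le1. \tag{A.2}
$$

PROOF. Let $e_m\in\mathbb R^L$ have its first $m$ coordinates equal to $m^{-1/2}$ and the others zero. Put $w=b\int_0^1e_{m(y)}\,dy$. Then $\sum w_i=bV$ and $w_i\le b/\sqrt i$. Only $y<x$ contributes to the coordinates $i>m(x)$, so Minkowski's inequality gives the second bound in (A.2).

Delete the coordinates with $i\le V^2/64$ or $w_i<1/L$. Their sum is at most $bV/4+1\le bV/2$. The remaining ones are at most $8b/V=2^{-17}$. Renumbering them in order preserves the second bound. □

**The prior.** For $k\in\mathbb Z$, let $\alpha_i(k)$ be $w_ik$ truncated to $[-\frac12,\frac12]$. Let $\pi_i$ be the symmetric probability on $\{-2L,\dots,2L\}$ with
$$
\frac{\pi_i(k)}{\pi_i(k-1)}=\frac{1-\alpha_i(k-1)}{1+\alpha_i(k)},\qquad1\le k\le2L. \tag{A.3}
$$
Since $\alpha_i$ is odd, for $y\in\{-1,0,1\}$ we have
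$$
\pi_i(k)\big(1+y\alpha_i(k)\big)=\pi_i(y-k)\big(1+y\alpha_i(y-k)\big) \tag{A.4}
$$
whenever $k$ and $y-k$ are in the support. This is a detailed balance relation like that of the Ehrenfest urn. Apart from the end points, it produces two different calibrated forecasts of one sign. Such pairs are studied as coherent opinions by Dawid, DeGroot and Mortera (1995) and Burdzy and Pal (2019).

The ratio in (A.3) lies in $[1-2w_ik,1]$. So $\pi_i(k)\ge\pi_i(0)/2$ for $|k|\le1/(2\sqrt{w_i})$, and hence $\max\pi_i=\pi_i(0)\le4\sqrt{w_i}$. It follows that $\{|k|\le1/(32\sqrt{w_i})\}$ has mass at most $\frac12$. Also, the ratio equals $1/3$ for $k>L$. Therefore
$$
\pi_i\{k:\alpha_i(k)^2\ge2^{-10}w_i\}\ge\tfrac12,\qquad\pi_i(2L)\le3^{-L}. \tag{A.5}
$$

The parameter is $\theta=(\sigma,k_1,\dots,k_M)\in\Theta=\{-1,1\}\times\{-2L,\dots,2L\}^M$. Under the prior $\Pi$, the coordinates are independent, $\sigma$ is uniform and $k_i$ has law $\pi_i$.

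**The slots.** Both models contain $M$ disjoint time intervals of length one, called *slots*. On each slot, let $\chi$ take the values $1$ and $-1$ alternately on $2L$ subintervals of equal length. The *probe* with value $k_i$ is the intensity
$$
1+\alpha_i(k_i)\,\chi(t)\,1\{\text{no jump in slot }i\text{ strictly before }t\}. \tag{A.6}
$$
Let $Y_i$ be the value of $\chi$ at the first jump in slot $i$, and $Y_i=0$ if there is none. Define the *message* and the *twin* of $\theta$ by
$$
Z(\theta)=\begin{cases}k,&\sigma=1,\\ Y-k,&\sigma=-1,\end{cases}\qquad\qquad\theta^*=(-\sigma,Y-k).
$$
Two distinct parameters have the same message exactly when they are twins. Finally, let
$$
G_\theta=\Big\{\sum_i\alpha_i(k_i)^2\,1\{Y_i=0\}\ge12b^2\Big\}.
$$
This condition holds for $\theta$ exactly when it holds for $\theta^*$. If it holds, and both twins use their probes in all slots, then (A.1) gives
$$
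h(a_\theta,a_{\theta^*})\ge2b. \tag{A.7}
$$

**LEMMA A.2.** *Let $\{a_\theta:\theta\in\Theta\}$ be a model, and let $S_\theta$ be events such that:*

(a) *on each slot, $a_\theta$ is either the probe or the constant $1$, the choice being made before the slot, and on $S_\theta$ it is always the probe;*

(b) *$P_\theta(S_\theta)\ge0.99$;*

(c) *if $\omega\in S_\theta\cap G_\theta$ and $\theta^*\in\Theta$, then $\omega\in S_{\theta^*}$, and $a_\theta=a_{\theta^*}$ at $\omega$ outside the slots.*

*Then the minimax radius is at least $b$.*

PROOF. Let $\mathscr E$ be the set of $(\theta,\omega)$ with $\omega\in S_\theta\cap G_\theta$ and $\theta^*\in\Theta$.

Since $\chi$ integrates to zero over each slot, (a) shows that the events $\{Y_i=0\}$ are independent, are independent of $\theta$, and have probability $e^{-1}$. By (A.2) and (A.5), the variable
$$
U=\sum_iw_i\,1\{Y_i=0,\ \alpha_i(k_i)^2\ge2^{-10}w_i\}
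$$
has mean at least $2^{19}b^2/6$. Its variance is at most its mean, and $U\ge\mathbb EU/2$ implies $G_\theta$. By Chebyshev's inequality, $G_\theta$ fails with probability at most $24\cdot2^{-19}$. Also $\mathbb P(\theta^*\notin\Theta)\le2L3^{-L}$. With (b), we get $\mathbb P(\mathscr E)\ge0.9$.

By (c), the map $(\theta,\omega)\mapsto(\theta^*,\omega)$ is an involution of $\mathscr E$. It preserves the product of counting measure and $Q$, with respect to which $(\theta,\omega)$ has density $\Pi(\theta)p_{a_\theta}(\omega)$.

On $\mathscr E$, slot $i$ contributes the factor
$$
\big(1+Y_i\alpha_i(k_i)\big)\exp\big(-\alpha_i(k_i)\zeta_i\big)
$$
to $p_{a_\theta}$. Here $\zeta_i$ is the integral of $\chi$ from the start of the slot to its first jump, or to its end if there is none. So $|\zeta_i|\le1/(2L)$. By (A.4) and (c), the involution changes the density by a factor of at most $e^{M/(2L)}\le e^{1/2}$.

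By (A.7), any estimator is at distance at least $b$ from one of two twins in $\mathscr E$. Hence
$$
\mathbb P\big(h(\hat a,a_\theta)\ge b\big)\ge\frac{\mathbb P(\mathscr E)}{1+e^{1/2}}>\frac13. \qquad\square
$$

The next lemma says that a twin costs little entropy.

**LEMMA A.3.** *Fix $k^0$ and $0<x\le1$. There are at most $3^{m(x)}$ brackets on the union of the slots, each of width at most $bx$, such that at every $\omega$ one of them contains the probes with values $Y_i-k_i^0$, $i=1,\dots,M$.*

PROOF. Index the brackets by $y_i\in\{-1,0,1\}$, $i\le m(x)\wedge M$. In these slots, let both ends be the probe with value $y_i-k_i^0$. In the other slots, take the pointwise minimum and maximum of the probes with values $-k_i^0-1$ and $-k_i^0+1$, which differ by at most $2w_i$. These brackets are predictable. By (A.1) and (A.2), their squared width is at most $\sum_{i>m(x)}w_i^2\le b^2x^2$. At $\omega$, choose $y_i=Y_i(\omega)$. □

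Note that this choice of index depends on the path.

**PROOF OF THE LOWER BOUND IN THEOREM 4.1.** Take $L=\lfloor n/3\rfloor$, so that $b\ge cJ(n)$. The time axis has three consecutive parts.

1. First come the $M$ slots, on which $a_\theta$ is given by (A.6).

2. Next comes one window of length $L$ for each $z\in\{-2L-1,\dots,2L+1\}^M$. The intensity $a_\theta$ is $1$ on the window of $Z(\theta)$ and $0$ on the others. Let $S_\theta$ be the event that this part contains a jump and that its first jump is in the window of $Z(\theta)$.

3. Last comes an interval of length one, on which $a_\theta=f_\theta^2$. Here
$$
f_\theta=\begin{cases}W\nu(\theta)&\text{off }S_\theta,\\ 3b&\text{on }S_\theta\setminus G_\theta,\text{ if }\sigma=-1,\\ 0&\text{otherwise.}\end{cases}
$$
The map $\nu$ numbers $\Theta$ by $1,\dots,|\Theta|$. The constant is $W=4\Delta|\Theta|+12b$, where $\Delta$ is the width of the bracket $[0,\frac32]$ over the first two parts.

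These intensities are bounded and predictable, and $P_\theta(S_\theta)=1-e^{-L}$. On $S_\theta$,
$$
\int_0^Ta_\theta\,dt\le\tfrac32L+L+9b^2\le n.
$$
The conditions of Lemma A.2 hold, so the minimax radius is at least $b$. It remains to verify (4.1).

Fix $\theta_0$, $r$ and $x$. If $\psi(x)\ge\log|\Theta|$, use the brackets $[a_\theta,a_\theta]$. Otherwise $x>1/|\Theta|$, and we distinguish two cases.

*Suppose $r\ge W/2$.* Then $\Delta\le xr/2$, and we use $[0,\frac32]$ on the first two parts. Any $\theta$ within $r$ of $\theta_0$ has $|f_\theta-f_{\theta_0}|\le\sqrt2\,r$. Cover this range by at most $4/x$ intervals of length $xr$, at fixed offsets from $f_{\theta_0}$. Squaring the positive parts of their end points gives predictable brackets on the last part. The total squared width is at most $x^2r^2/4+x^2r^2/2$, and $\log(4/x)\le\psi(x)$.

*Suppose $r<W/2$.* Let $\theta\ne\theta_0$ be within $r$ of $\theta_0$ at $\omega$. Then $\omega\in S_\theta\cap S_{\theta_0}$, since otherwise the last part alone gives distance at least $(W-3b)/\sqrt2>W/2$. So the messages agree, and $\theta=\theta_0^*$.

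This forces $r\ge2b$: on $G_\theta$ by (A.7), and off $G_\theta$ because $|f_\theta-f_{\theta_0}|=3b$. To cover $\theta$, use Lemma A.3 on the slots, $a_{\theta_0}$ itself on the windows, and one of the values $0$ and $9b^2$ on the last part. The width is at most $bx\le xr$. Including $[a_{\theta_0},a_{\theta_0}]$, we have used at most $1+2\cdot3^{m(x)}\le e^{\psi(x)}$ brackets. □

**PROOF OF THE LOWER BOUND IN THEOREM 4.2.** We can no longer move refuted parameters far away. Instead, the message is sent one coordinate at a time, and the intensity later displays when the parameter was refuted.

Choose $\epsilon\in(0,1]$ with $\psi(\epsilon)\wedge n\epsilon^2\ge I/2$. Put
$$
L=\lfloor c_2I/\log^2n\rfloor,\quad\ell=\lceil\log_2(4L+3)\rceil,\quad\kappa=C_3\log n,\quad\Lambda=1+\ell\kappa,\quad K=24\Lambda/\epsilon^2 .
$$
Here $C_3$ is a large constant, and $c_2$ is then chosen small. In particular, $L\le n$ and $b\ge cJ(I/\log^2n)$. Encode the integers in $[-2L-1,2L+1]$ by distinct words of $\ell$ signs. The time axis again has three parts.

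1. First come $M$ rounds of length $\Lambda$. Round $i$ consists of slot $i$, followed by $\ell$ intervals of length $\kappa$. An *active* parameter uses its probe in the slot. On the $\ell$ intervals it uses the intensities $1\pm\frac12$, according to the word for $Z_i(\theta)$.

   The *received* sign on such an interval is $+$ if it contains more than $\kappa$ jumps, and $-$ otherwise. Let $\tau_\theta$ be the first round in which the received word differs from the word for $Z_i(\theta)$, with $\tau_\theta=M+1$ if there is none. The parameter is active in the rounds $i\le\tau_\theta$, and has intensity $1$ in later rounds. Put $S_\theta=\{\tau_\theta=M+1\}$.

2. Next comes an interval of length $K(M+1)$. The intensity is $\frac32$ on its initial segment of length $K\tau_\theta$, and $1$ on the rest.

3. Last comes an interval of length $192b^2$. The intensity there is $1$ on $S_\theta\cap G_\theta$, and $1+\sigma/2$ otherwise.

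All intensities are predictable, with values in $[\frac12,\frac32]$. For small $c_2$,
$$
T\le CL\Lambda/\epsilon^2\le n/2,\qquad\log|\Theta|\le I/2 .
$$
In particular, $\int_0^Ta_\theta\,dt\le n$ on every path.

Under $P_\theta$, a sign sent by $\theta$ is received wrongly with probability at most $e^{-c\kappa}$, by the Poisson tail bounds. So $P_\theta(S_\theta^c)\le L\ell e^{-c\kappa}\le0.01$. Twins have the same message, so Lemma A.2 applies, and the minimax radius is at least $b$.

To verify (4.1), fix $\theta_0=(\sigma_0,k^0)$, $r$ and $x$. If $x<\epsilon$, then $\psi(x)\ge I/2\ge\log|\Theta|$, and the brackets $[a_\theta,a_\theta]$ suffice.

Let $x\ge\epsilon$, and let $\theta$ be within $r$ of $\theta_0$ at $\omega$. Write $\tau,\tau_0$ for $\tau_\theta(\omega),\tau_{\theta_0}(\omega)$, and put $j=\tau\wedge\tau_0$. By (A.1), the second part gives
$$
|\tau-\tau_0|\le48r^2/K. \tag{A.8}
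$$
Moreover, $\sigma\ne\sigma_0$ implies $r\ge2b$. Indeed, if $\omega$ belongs to both $S_\theta\cap G_\theta$ and $S_{\theta_0}\cap G_{\theta_0}$, the parameters are twins and (A.7) applies. Otherwise their intensities differ by at least $\frac12$ on the last part, which contributes at least $4b^2$ to $h^2$.

We index the brackets by the values of $\sigma$, $\tau$, $\tau_0$, $k_j$ (if $j\le M$) and the intensity on the last part, together with an index from Lemma A.3. Given these values, define the bracket as follows.

- In the rounds $i<j$, the two messages agree. If $\sigma=\sigma_0$, use $a_{\theta_0}$. If $\sigma\ne\sigma_0$, then $k_i=Y_i-k_i^0$; use Lemma A.3 on the slots and $a_{\theta_0}$ elsewhere. The squared width is at most $x^2r^2/4$.
- In round $j$, if $j\le M$, use the intensity of an active parameter with the given $\sigma$ and $k_j$.
- In the rounds $j<i\le\tau\wedge M$, use $[\frac12,\frac32]$. By (A.1) and (A.8), the squared width is at most $12\Lambda r^2/K\le x^2r^2/2$.
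- At all remaining times, the index determines $a_\theta$, and we use that value.

For each fixed index, this bracket is predictable. With the index belonging to $(\theta,\omega)$, it contains $a_\theta$ at $\omega$ and has width at most $xr$. The logarithm of the number of indices is at most
$$
\log\big(6(L+1)^2(4L+1)\big)+m(x)\log3\le C\log n+0.3\,\psi(x).
$$
This is at most $\psi(x)$ when $\psi(1)\ge C_0\log n$ and $C_0$ is large. □
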